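\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\interior}{\mathrm{int}\,}
\newcommand{\cj}[1]{\mathcal{F}_{#1}^{\Delta}}
\newcommand{\OPT}[1]{{#1}_{\mathrm{opt}}}
\newcommand{\mult}{\operatorname{mult}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title{The dual Frank-Wolfe subproblem over regular cones:\\ an elementary approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nagano, Louren\c{c}o and Takeda showed that the subproblems of their dual Frank-Wolfe method are solved by a minimum eigenvalue and a conjugate vector.
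Their proof rests on the duality theory of conic linear programs.
We prove the whole theorem without that theory and without quoting any separation theorem.
The idea is to write each feasible point as a scalar times a point of the compact base of the dual cone, and then to minimize over the two factors separately.
We also shorten the proof of their formula for conjugate vectors of hyperbolicity cones: all multiplicities are treated at once, with no use of derivative relaxations.
\end{abstract}

\section{Introduction}\label{sec:int}
No closed formula is known for the projection onto a general hyperbolicity cone.
In order to compute it numerically, Nagano, Louren\c{c}o and Takeda \cite{NLT} studied the more general problem
\begin{equation}\label{eq:P}\tag{P}
\min_{x\in\R^n}\ f(x)\quad\text{s.t.}\quad Tx+b\in\K,
\end{equation}
in which $f:\R^n\to\R$ is $\mu$-strongly convex, $T$ is linear and $\K\subseteq\R^m$ is a pointed closed convex cone with nonempty interior.
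They run the Frank-Wolfe (FW) method on the dual of \eqref{eq:P}, so each iteration minimizes a linear function over a truncation of the dual cone $\K^*$.
Their main theorem \cite[Theorem~4.3]{NLT} solves this subproblem in closed form, and it is what makes the method implementable.

When $\K$ is the positive semidefinite cone, the subproblem can be solved with no duality theory: one fixes the trace and applies the Rayleigh principle. This suggests a question.
\begin{quote}
Can the subproblem be solved just as directly for every $\K$?
\end{quote}
It can, with the slice $\{u\in\K^*\mid\ip{e}{u}=1\}$, for $e\in\interior\K$, in place of the matrices of trace one.
This note contains the following.
\begin{itemize}
\item We prove all three items of \cite[Theorem~4.3]{NLT} under the original hypotheses, see Theorem~\ref{theo:main}.
Beyond linear algebra and first derivatives, the only tool is that a continuous function attains its minimum on a nonempty compact set.
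\item We derive the conjugate vector formula for hyperbolicity cones \cite[Proposition~4.4]{NLT} from the same first-order condition that is used for the main theorem, see Proposition~\ref{prop:conj}.
\item For completeness, we show how the convergence results \cite[Theorems~4.7 and 4.8]{NLT} follow from a known inequality, see Proposition~\ref{prop:conv}.
\end{itemize}

\subsection{Related works}\label{sec:related}
The only earlier proof of Theorem~\ref{theo:main} that we know of is the one in \cite{NLT}.
The method itself was later compared numerically with an interior point solver by Karimi and Tun\c{c}el \cite{KT}.
For semidefinite constraints, solving FW subproblems through an extreme eigenvector is standard, e.g., see \cite{Jaggi}.

Our ingredients are classical, and we claim only the shorter route to the results of \cite{NLT}.
Lemmas~\ref{lem:first} and \ref{lem:base} are textbook facts, and the nearest point argument in the latter is the one behind Moreau's decomposition \cite{Moreau}.
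The description of the minimum eigenvalue as a minimum over a base of $\K^*$ is known for ordered vector spaces, see Paulsen and Tomforde \cite[Theorem~2.17]{PT}.
In vector optimization it is the dual representation of the Gerstewitz functional, e.g., see \cite{BQT}.
Renegar \cite[Proposition~3.1]{Ren16} proved the related fact that the supgradients of the minimum eigenvalue function are the normalized conjugate vectors.
None of these results is assumed below.

\subsection{Outline of this work}
Section~\ref{sec:prel} fixes the notation and proves two lemmas.
Section~\ref{sec:fw} contains the proof of the main theorem, the two companion results and a comparison with other arguments.
Section~\ref{sec:conc} has some final remarks.

\section{Preliminaries}\label{sec:prel}
The spaces $\R^n$ and $\R^m$, where $m\geq1$, carry arbitrary inner products, with respect to which norms, gradients and adjoints are taken.
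The dual of a convex cone $C$ is $C^*:=\{s\mid\ip{x}{s}\geq0\ \ \forall x\in C\}$.
Throughout, $\K\subseteq\R^m$ is a closed convex cone that is \emph{regular}, meaning that $\K\cap-\K=\{0\}$ and $\interior\K\neq\emptyset$.
The vectors \emph{conjugate} to $z\in\K$ form the set
\[
\cj{z}:=\{s\in\K^*\mid\ip{z}{s}=0\}.
\]
Such vectors arise as gradients at minimizers.

\begin{lemma}[First-order condition]\label{lem:first}
If $z$ minimizes a differentiable function $\varphi:\R^m\to\R$ over a convex cone $C$, then $\nabla\varphi(z)\in C^*$ and $\ip{z}{\nabla\varphi(z)}=0$.
\end{lemma}
\begin{proof}
If $v\in C$ or $v=-z$, then $z+\tau v\in C$ for $\tau\in(0,1)$, so $\ip{v}{\nabla\varphi(z)}\geq0$.
This gives the first claim, and the choices $v=\pm z$ give the second.
\end{proof}

\subsection{Minimum eigenvalues and the base of the dual cone}
Fix $e\in\interior\K$. As in \cite{Ren16,NLT}, the \emph{minimum eigenvalue} of $x\in\R^m$ is
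\begin{equation}\label{eq:lmin}
\lambda_{\min}(x):=\sup\{t\mid x-te\in\K\}.
\end{equation}
We need nothing about $\lambda_{\min}$ except this definition. We will work with the set
\[
\B:=\{u\in\K^*\mid\ip{e}{u}=1\}.
\]

\begin{lemma}[The base of $\K^*$]\label{lem:base}
The set $\B$ has the following properties.
\begin{enumerate}[$(i)$]
\item $\B$ is compact, and each nonzero $s\in\K^*$ is a positive multiple of a point of $\B$.
\item $x\in\K$ if and only if $\ip{x}{u}\geq0$ for all $u\in\B$.
\end{enumerate}
\end{lemma}
\begin{proof}
$(i)$ Let $\rho>0$ be the radius of a closed ball centered at $e$ and contained in $\K$.
Pairing a nonzero $s\in\K^*$ with $e-\rho s/\norm{s}\in\K$ gives $\ip{e}{s}\geq\rho\norm{s}>0$.
So $s/\ip{e}{s}\in\B$, and the closed set $\B$ is bounded by $1/\rho$.

$(ii)$ Necessity is clear. Conversely, suppose that $\ip{x}{\cdot}$ is nonnegative on $\B$ and hence, by $(i)$, on $\K^*$.
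Since $\K$ is closed, $\frac12\norm{\cdot-x}^2$ has a minimizer $z$ over $\K$.
By Lemma~\ref{lem:first}, $s:=z-x$ lies in $\K^*$ and is orthogonal to $z$.
Then $0\leq\ip{x}{s}=-\norm{s}^2$, so $x=z\in\K$.
\end{proof}

\subsection{Hyperbolic polynomials}\label{sec:hyp}
This subsection is needed only in Section~\ref{sec:conj}.
A homogeneous polynomial $p:\R^m\to\R$ of degree $d$ is \emph{hyperbolic along $e$} if $p(e)\neq0$ and, for each $x$, there are real numbers $\lambda_1(x)\geq\dots\geq\lambda_d(x)$, the \emph{eigenvalues} of $x$, such that
\begin{equation}\label{eq:factor}
p(x+te)=p(e)\prod_{i=1}^d\bigl(t+\lambda_i(x)\bigr).
\end{equation}
Changing the sign of $p$ does not affect the eigenvalues, so we take $p(e)>0$.
The \emph{hyperbolicity cone} $\Lambda(p,e):=\{x\mid\lambda_d(x)\geq0\}$ is a closed convex cone with $e$ in its interior \cite{Garding}.
Since $\lambda_d(x-te)=\lambda_d(x)-t$, the function \eqref{eq:lmin} for this cone is $\lambda_d$.
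We let $\mult(x)$ count the zero eigenvalues of $x$, and we put $p^{(j)}(x):=\frac{d^j}{dt^j}p(x+te)|_{t=0}$.
Thus $p^{(j)}(x)/j!$ is the coefficient of $t^j$ in \eqref{eq:factor}.

\section{The dual FW method over regular cones}\label{sec:fw}
Let $f^*(v):=\sup_x\{\ip{v}{x}-f(x)\}$. By strong convexity, $f^*$ is finite and differentiable, and the supremum is attained at $x=\nabla f^*(v)$, see \cite[Theorem~X.4.2.1]{HUL} and \cite[Theorem~23.5]{Rock}.
The dual of \eqref{eq:P} is
\begin{equation}\label{eq:D}\tag{D}
\min_{y\in\K^*}\ h(y):=f^*(T^*y)+\ip{b}{y}.
\end{equation}
With $x(y):=\nabla f^*(T^*y)$, we have $\nabla h(y)=Tx(y)+b$.
The algorithm of \cite{NLT} adds to \eqref{eq:D} a constraint $\ip{e}{y}\leq c_D$, where $c_D>0$, and applies the FW method.
At the iterate $y_k$, it sets $x_k:=x(y_k)$ and $w:=Tx_k+b$, and it has to solve
\begin{equation}\label{eq:sub}
\min_{s,\alpha}\ \ip{w}{s}\quad\text{s.t.}\quad\ip{e}{s}+\alpha=c_D,\quad s\in\K^*,\quad\alpha\geq0.
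\end{equation}
The conic dual of this subproblem is
\begin{equation}\label{eq:subdual}
\max_{t,z}\ c_Dt\quad\text{s.t.}\quad z=w-te,\quad z\in\K,\quad t\leq0.
\end{equation}
\emph{Slater's condition} asks for a feasible point with $s\in\interior\K^*$ and $\alpha>0$ in \eqref{eq:sub}, and for one with $z\in\interior\K$ and $t<0$ in \eqref{eq:subdual}.

\subsection{Solving the FW subproblem}\label{sec:main}
The origin of $w$ plays no role in the main theorem, so we allow any vector.

\begin{theorem}[Solution of the subproblem, {\cite[Theorem~4.3]{NLT}}]\label{theo:main}
Let $\K\subseteq\R^m$ be a regular closed convex cone, $e\in\interior\K$, $c_D>0$ and $w\in\R^m$.
\begin{enumerate}[$(i)$]
\item Slater's condition holds for \eqref{eq:sub} and for \eqref{eq:subdual}. The two problems have the same optimal value and both attain it.
\item The unique optimal solution of \eqref{eq:subdual} is
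\[
\OPT{t}=\min(0,\lambda_{\min}(w)),\qquad\OPT{z}=w-\OPT{t}e.
\]
\item When $\OPT{t}=0$, the pair $(s,\alpha)=(0,c_D)$ is optimal for \eqref{eq:sub}.
When $\OPT{t}<0$, the optimal $s$ for \eqref{eq:sub} are exactly the elements of
\[
\{s\in\cj{\OPT{z}}\mid\ip{e}{s}=c_D\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\fbox{Slater's condition}
If $x$ is orthogonal to $\B$, then $\pm x\in\K$ by Lemma~\ref{lem:base}$(ii)$, so $x=0$.
Hence $\B$ contains a basis $u_1,\dots,u_m$ of $\R^m$.
The combinations of the $u_i$ with positive coefficients form an open set contained in $\K^*$, so $s=\frac{c_D}{2m}\sum_iu_i$ and $\alpha=\frac{c_D}{2}$ give a Slater point of \eqref{eq:sub}.
For \eqref{eq:subdual}, note that $w-te=|t|(e+w/|t|)\in\interior\K$ for all sufficiently negative $t$.

\fbox{Item $(ii)$}
Let $\lambda$ be the minimum of $\ip{w}{\cdot}$ on the nonempty compact set $\B$.
Since $\ip{w-te}{u}=\ip{w}{u}-t$ for $u\in\B$, Lemma~\ref{lem:base}$(ii)$ gives
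\begin{equation}\label{eq:ray}
w-te\in\K\iff t\leq\lambda.
\end{equation}
So $\lambda=\lambda_{\min}(w)$, and the feasible $t$ in \eqref{eq:subdual} are those with $t\leq\min(0,\lambda)$. This proves $(ii)$.

\fbox{Item $(iii)$ and the rest of $(i)$}
By Lemma~\ref{lem:base}$(i)$, the feasible points of \eqref{eq:sub} are the pairs $(\theta u,c_D-\theta)$ with $\theta\in[0,c_D]$ and $u\in\B$. Their objective values satisfy
\begin{equation}\label{eq:chain}
\theta\ip{w}{u}\ \geq\ \theta\lambda\ \geq\ c_D\min(0,\lambda)=c_D\OPT{t}.
\end{equation}
If $\OPT{t}=0$, equality holds throughout for $\theta=0$.
If $\OPT{t}=\lambda<0$, equality holds throughout exactly when $\theta=c_D$ and $\ip{w}{u}=\lambda$.
The latter condition says that $\ip{\OPT{z}}{u}=0$, and some $u\in\B$ satisfies it by the definition of $\lambda$.
In both cases \eqref{eq:sub} attains the value $c_D\OPT{t}$, with the optimal solutions as stated.
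\end{proof}

\subsection{Conjugate vectors in hyperbolicity cones}\label{sec:conj}
To use item $(iii)$ in practice, one needs a nonzero vector conjugate to $\OPT{z}$.
By Lemma~\ref{lem:first}, it suffices to find a function that is minimized over the cone at $\OPT{z}$ and has a nonzero gradient there.
For a hyperbolicity cone, one of the coefficients of \eqref{eq:factor} is such a function.

\begin{proposition}[{\cite[Proposition~4.4]{NLT}}]\label{prop:conj}
Let $\Lambda=\Lambda(p,e)$ and let $z\in\Lambda$ have $r:=\mult(z)\geq1$.
Then $g:=\nabla p^{(r-1)}(z)$ satisfies $g\in\Lambda^*$, $\ip{z}{g}=0$ and $\ip{e}{g}=p^{(r)}(z)>0$.
\end{proposition}
\begin{proof}
For $x\in\Lambda$, all coefficients of \eqref{eq:factor} are nonnegative, so $p^{(r-1)}\geq0$ on $\Lambda$.
For $x=z$, the polynomial \eqref{eq:factor} is $t^r$ times a polynomial with positive constant term, so $p^{(r-1)}(z)=0<p^{(r)}(z)$.
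Thus $z$ minimizes $p^{(r-1)}$ over $\Lambda$ and Lemma~\ref{lem:first} applies.
Finally, $\ip{e}{g}=p^{(r)}(z)$ by the chain rule.
\end{proof}

For $r=1$ this is the argument of \cite{NLT}.
For $r\geq2$, the proof given there passes to the hyperbolicity cone of $p^{(r-1)}$ and uses Renegar's theorem on multiplicities in derivative relaxations \cite[Theorem~12]{Ren06}.
By staying in $\Lambda$, we do not even need to know that $p^{(r-1)}$ is hyperbolic.
Reading off $p^{(j)}$ from \eqref{eq:factor} is a device found in \cite{Ren06}, and the normalized vectors in the next corollary appear in \cite[Proposition~3.3]{Ren19}.

\begin{corollary}[cf.\ {\cite[Corollary~4.5]{NLT}}]
In Theorem~\ref{theo:main}, let $\K=\Lambda(p,e)$ and $\OPT{t}<0$, and put $r:=\mult(\OPT{z})$. Then \eqref{eq:sub} is solved by
\[
s=\frac{c_D}{p^{(r)}(\OPT{z})}\nabla p^{(r-1)}(\OPT{z}),\qquad\alpha=0.
\]
\end{corollary}
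\begin{proof}
The smallest eigenvalue of $\OPT{z}=w-\lambda_d(w)e$ is zero, so $r\geq1$. Now combine Proposition~\ref{prop:conj} with Theorem~\ref{theo:main}$(iii)$.
\end{proof}

\subsection{Convergence of the primal iterates}\label{sec:conv}
The next inequality is not new: it is given by Necoara and Patrascu \cite[Lemma~2.2]{NP}, who credit earlier work for the nonnegative orthant.
We follow their argument, with our two lemmas in place of strong duality.

\begin{proposition}[Primal error and dual gap]\label{prop:conv}
Suppose that \eqref{eq:D} has an optimal solution $\bar y$, and let $d^*:=h(\bar y)$.
Then $\OPT{x}:=x(\bar y)$ is the unique optimal solution of \eqref{eq:P}, and
\begin{equation}\label{eq:rate}
\frac{\mu}{2}\norm{x(y)-\OPT{x}}^2\leq h(y)-d^*,\qquad\forall y\in\K^*.
\end{equation}
\end{proposition}
\begin{proof}
The function $L_y(x):=f(x)-\ip{Tx+b}{y}$ is $\mu$-strongly convex and takes its minimum value $-h(y)$ at $x(y)$.
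So, for $x$ feasible for \eqref{eq:P} and $y\in\K^*$,
\begin{equation}\label{eq:growth}
f(x)\geq L_y(x)\geq-h(y)+\frac{\mu}{2}\norm{x-x(y)}^2.
\end{equation}
By Lemma~\ref{lem:first}, $\nabla h(\bar y)=T\OPT{x}+b$ lies in $(\K^*)^*$ and is orthogonal to $\bar y$.
Hence $\OPT{x}$ is feasible, by Lemma~\ref{lem:base}$(ii)$, and $f(\OPT{x})=L_{\bar y}(\OPT{x})=-d^*$.
Taking $y=\bar y$ in \eqref{eq:growth} gives the first claim, and taking $x=\OPT{x}$ gives \eqref{eq:rate}.
\end{proof}

In particular, $y_k\in\K^*$ and $h(y_k)\to d^*$ imply $x_k\to\OPT{x}$, which gives \cite[Theorem~4.7]{NLT}.
If the smallest eigenvalue $\sigma$ of $T^*T$ is positive, \cite[Theorem~4.8]{NLT} asserts that
\[
\norm{x_k-\OPT{x}}^2\leq\frac{2\norm{T}_{\mathrm{op}}^2}{\mu\sigma}\bigl(h(y_k)-d^*\bigr).
\]
This also follows from \eqref{eq:rate}, because $\sigma\leq\norm{T}_{\mathrm{op}}^2$.

\subsection{Comparison and further discussion}
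The proof of Theorem~\ref{theo:main} in \cite{NLT} draws on four results established outside of it. None of them is needed as an input here.
\begin{itemize}
\item \emph{The strong duality theorem for conic linear programs} supplies the equality and the attainment of the optimal values. Here they are read off from \eqref{eq:ray} and \eqref{eq:chain}. We exhibit Slater points only because they are part of the statement.
\item \emph{The conic optimality conditions} supply the optimal set. Here it is the equality case of \eqref{eq:chain}.
\item \emph{A proposition on $\lambda_{\min}$} \cite[Proposition~2.2]{NLT}, proved with recession directions and a subsequence argument, is used to obtain item $(ii)$ in two cases. The single equivalence \eqref{eq:ray} replaces the proposition and the two cases.
\item \emph{The fact that $\interior\K^*\neq\emptyset$} is taken as known. Here it follows from the observation that $\B$ spans $\R^m$.
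\end{itemize}

One could also assemble a proof from the works in Section~\ref{sec:related}.
Starting from \cite[Theorem~2.17]{PT} brings in a Hahn-Banach type extension theorem.
Starting from \cite[Proposition~3.1]{Ren16} requires the finiteness and concavity of $\lambda_{\min}$ and the existence theorem for supgradients.
Either way, Slater's condition and the analysis of \eqref{eq:sub} would remain to be done.

The one step of our proof that resembles separation is Lemma~\ref{lem:base}$(ii)$, and it cannot be dispensed with, because the theorem implies it.
Indeed, if $w\notin\K$, then $\OPT{t}<0$, and an optimal $s$ for \eqref{eq:sub} gives a point $u=s/c_D\in\B$ with $\ip{w}{u}<0$.

\section{Conclusion}\label{sec:conc}
The FW subproblem of \cite{NLT} splits into a minimization over the base of $\K^*$, whose value is the minimum eigenvalue, and a minimization over an interval.
This gives its complete solution without conic duality theory.
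The only optimality condition involved is Lemma~\ref{lem:first}.
Applied to a squared distance, it leads to the main theorem.
Applied to $p^{(r-1)}$, it gives the conjugate vectors of hyperbolicity cones, and applied to $h$, it recovers the primal solution.

\end{document}
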